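\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Round}{Round}
\DeclareMathOperator{\Compress}{Compress}
\DeclareMathOperator{\avg}{avg}

\title{Optimal Acceleration of Inexact Proximal Gradient Methods\\ with Non-convex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated inexact proximal gradient methods are widely used with non-convex regularizers such as sparsity and rank constraints. Their general theory guarantees only critical points, at no better rate than the basic method. We determine how much acceleration is possible when the loss has restricted condition number $\kappa$.

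For an arbitrary regularizer, we give a method that matches the \emph{global} optimal value within $\varepsilon$ by a mixture of $O(\kappa)$ proximal points, using $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. Proximal errors do not accumulate, and constant-factor approximate projections suffice. For target sparsity or rank $k$, the output has sparsity or rank $O(\kappa k)$. Earlier methods with this guarantee use $O(\kappa\log(1/\varepsilon))$ gradients.

For rank constraints the exponent $1/2$ is optimal. For sparsity constraints it is not: we prove that the gradient complexity is $\min\{\sqrt\kappa,(\kappa k)^{1/3}\}$ up to logarithms, for both deterministic and randomized algorithms. Finally, the mixture size has a sharp threshold. Every size above $\kappa$ can be reached at an accelerated rate, while sizes below $\kappa$ can require exponentially many queries.
\end{abstract}

\section{Introduction}
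Regularized learning leads to problems of the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^N} f(x)=g(x)+h(x),
\end{equation}
where $g$ is a differentiable loss and $h$ is a non-smooth regularizer that may take the value $+\infty$. Neither function need be convex. Proximal gradient methods access $h$ through the operator
\begin{equation}\label{eq:prox}
\mathrm{Prox}_{\gamma h}(y)=\arg\min_x\ \frac1{2\gamma}\|x-y\|^2+h(x),
\end{equation}
which is often computed only approximately. For a rank constraint, for instance, one replaces the singular value decomposition by the power method.

\citet{schmidt} analyzed inexact proximal gradient methods for convex problems, where momentum provably helps. \citet{gu} carried them over to non-convex problems, building on \citet{lilin}. Their experiments, including rank-constrained link prediction, show clear gains from both momentum and inexactness. Their theorems, however, concern critical points and show no gain from momentum. This leaves a basic question: \emph{can a method with an inexact non-convex proximal operator be provably accelerated, and by how much?}

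Some condition on $g$ is needed. Even when $h=0$, no method improves on gradient descent for general smooth $g$ \citep{carmon}, and up to logarithms this remains true in dimension six \citep{ou}. We use the standard condition of high-dimensional statistics: $g$ is $\mu$-strongly convex and $L$-smooth when \emph{restricted} to structured points, with $\kappa=L/\mu$.

For a target sparsity or rank $k$, the standard goal is then to match the loss of the best $k$-sparse vector, or the best rank-$k$ matrix, with a solution of somewhat larger size. Table~\ref{tab} lists representative results. In each earlier result with this guarantee, the gradient count is at least linear in $\kappa$.

\begin{table}[ht]
\centering\footnotesize
\caption{Methods for a non-convex $h$. ``Size'' is the sparsity or rank of an output that matches the best solution of size $k$. Gradient counts omit a factor $\log(1/\varepsilon)$.}\label{tab}
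\begin{tabular}{l|c|c|c|c}
\hline
\textbf{Reference}&$h(x)$&\textbf{Proximal}&\textbf{Size}&\textbf{Gradients}\\\hline
\citet{gu}&general&inexact&\multicolumn{2}{c}{critical points only}\\
\citet{ssz}&sparsity&greedy&$\kappa k\log(1/\varepsilon)$&$\kappa k$\\
\citet{jtk}&sparsity, rank&exact&$\kappa^2k$&$\kappa$\\
\citet{liubarber}&sparsity, rank&exact&$\kappa k$&$\kappa$\\
\citet{as22}&sparsity&exact&$\kappa k$&$\kappa$\\\hline
Theorem~\ref{thm:main}&general&inexact&$\kappa k$&$\sqrt\kappa$\\
Theorem~\ref{thm:cube}&sparsity&level sets&$\kappa k$&$\widetilde O(\min\{\sqrt\kappa,(\kappa k)^{1/3}\})$\\\hline
Theorem~\ref{thm:lower}&rank&any&any&$\Omega(\sqrt\kappa)$\\
Theorem~\ref{thm:lower}&sparsity&any&any&$\Omega(\min\{\sqrt\kappa,(\kappa k)^{1/3}\})$\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Contributions.}
\begin{enumerate}
\item We obtain Nesterov's rate, measured against the global optimal value, for every regularizer $h$ (Theorem~\ref{thm:main}). A proximal error $\delta$ in every call costs only $2\delta$ in total. For rank constraints, a power method of fixed accuracy suffices, with no spectral gap assumption (Corollary~\ref{cor:rank}).
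\item We determine the gradient complexity of sparse and of low-rank optimization up to logarithms (Theorems~\ref{thm:cube} and~\ref{thm:lower}). Sparse problems can be solved faster than Nesterov's rate when $k$ is well below $\sqrt\kappa$.
\item We show that the factor $\kappa$ in the output size is necessary for every first-order algorithm that is efficient in queries, with the sharp constant (Theorem~\ref{thm:size}).
\end{enumerate}

\section{Related Works}
Thresholding under restricted strong convexity was studied by \citet{jtk}, \citet{liubarber} and \citet{as22}. Momentum variants \citep{khanna,zhou} bound the distance to the target up to a floor governed by the gradient at the target. Accelerated homotopy \citep{linxiao} treats the convex $\ell_1$ relaxation. Approximate projections were studied by \citet{hegde} under the restricted isometry property. On the negative side, \citet{lmw} showed that size $\kappa^{1-c}k$ is intractable for least squares, assuming a form of the Small-Set Expansion Hypothesis. Theorem~\ref{thm:size} is an unconditional counterpart for general losses in the query model.

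Our proofs borrow several ideas. Making many cheap oracle calls per gradient is the sliding technique of \citet{lanzhou}, who treat convex problems on compact convex sets. Oracles that only compete with the target appear in \citet{allenzhu} and \citet{garber}. Lemma~\ref{lem:round} is Maurey's argument \citep{pisier}. Our first method combines these with a potential that charges for the variance of a mixture. This potential removes the need for a bounded domain or global convexity, and it gives the sharp size.

Our second method combines the accelerated level method \citep{lan} with the stability of Steiner points of nested sets \citep{bubeck}. Its convex analogue, the rate $T^{-3}$ on an $\ell_1$ ball, is the subject of an open problem posed by \citet{guzman}. We recall recent work on that problem that also uses stable centers of nested sets, although we cannot give a precise reference. We claim no priority for the convex rate. The lower bound in Theorem~\ref{thm:lower} uses a smoothed maximum, as in \citet{gn}. Our version has a sparse target and applies to randomized algorithms.

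\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm for matrices. The \emph{target} $x^*\in\dom h$ is arbitrary and unknown to the algorithm. It may be a global minimizer of \eqref{eq:problem}, and nothing is assumed about $\nabla g(x^*)$. We are given $x_0\in\dom h$ and a bound
\[
\Delta_0\ge\max\{f(x_0)-f(x^*),0\}+\mu\|x_0-x^*\|^2 ,
\]
and we seek accuracy $\varepsilon\le\Delta_0/2$.

\medskip\noindent\textbf{Mixtures:}\ \ A \emph{mixture} $\nu$ is a finitely supported probability measure on $\dom h$. Its mean, variance and value are
\[
x_\nu=\E_\nu u,\qquad \Var(\nu)=\E_\nu\|u-x_\nu\|^2,\qquad F(\nu)=g(x_\nu)+\E_\nu h(u).
\]
Let $\mathcal D_p$ be the set of means of mixtures of at most $p$ points. If $h$ is the indicator of sparsity (or rank) at most $k$, then $F(\nu)=g(x_\nu)$, and $\mathcal D_p$ consists of the points of sparsity (or rank) at most $pk$.

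\medskip\noindent\textbf{Restricted condition number:}\ \ The loss may be non-convex outside $\mathcal D_p$.
\begin{assumption}[level $p$]\label{ass}
There are known constants $0<\mu\le L$ such that, for all $x,y\in\mathcal D_p$,
\[
\frac\mu2\|x-y\|^2\le g(x)-g(y)-\ip{\nabla g(y)}{x-y}\le\frac L2\|x-y\|^2 .
\]
\end{assumption}

\noindent\textbf{Inexact proximal operator:}\ \ We allow both an additive and a multiplicative error.
\begin{definition}\label{def:oracle}
Let $A\ge1$ and $\delta\ge0$. An $(A,\delta)$-oracle for $x^*$ takes $y,\xi\in\R^N$ and $\lambda>0$, and returns $u\in\dom h$ with
\begin{equation}\label{eq:oracle}
h(u)+\ip\xi u+\lambda\|u-y\|^2\le h(x^*)+\ip\xi{x^*}+A\lambda\|x^*-y\|^2+\delta .
\end{equation}
\end{definition}
The inexact operator of \citet{gu} solves \eqref{eq:prox} to additive error $\delta$. Applied at $y-\gamma\xi$ with $\gamma=1/(2\lambda)$, it is a $(1,\delta)$-oracle for every $x^*$.

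\medskip\noindent\textbf{Rounding:}\ \ Let $\nu$ be a finitely supported probability measure with mean $x$, let $\phi$ be a function on its support, and let $B\ge0$. For $j=1,\dots,p$, choose $v_j$ in the support to minimize
\[
\phi(v)+\frac Bp\Big\|v-x+\sum_{i<j}(v_i-x)\Big\|^2 .
\]
We write $\Round(\nu,p,\phi,B)$ for the uniform measure on the list $v_1,\dots,v_p$.
\begin{lemma}\label{lem:round}
The measure $\nu'=\Round(\nu,p,\phi,B)$ satisfies
$\E_{\nu'}\phi+B\|x_{\nu'}-x_\nu\|^2\le\E_\nu\phi+\frac Bp\Var(\nu)$.
\end{lemma}

\noindent\textbf{Steiner point:}\ \ For a nonempty compact convex set $K$, put $\St(K)=\E[\arg\max_{v\in K}\ip Gv]$, where $G$ is a standard Gaussian vector. This point belongs to $K$.
\begin{lemma}\label{lem:steiner}
Let $N\ge2$ and $T\ge4$. If $K_0\supseteq\dots\supseteq K_T$ are nonempty compact convex subsets of an $\ell_1$ ball of radius $D$ in $\R^N$, then
$\sum_{t<T}\|\St(K_{t+1})-\St(K_t)\|\le8D\sqrt{\ln(2N)\ln T}$.
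\end{lemma}

\section{Inexact Proximal Gradient Algorithms}
\subsection{General Version}
Algorithm~\ref{alg:main} runs Nesterov's scheme on mixtures. Each gradient is reused in several oracle calls, whose outputs receive a small total weight. The proximal stepsize $1/(2\lambda)$ is long, of order $A/\mu$ when $m=O(A\kappa)$. After each stage the mixture is compressed by
\[
\Compress(\nu,p,c)=\Round(\nu,p,\phi,L/2),\qquad
\phi(u)=\ip{\nabla g(x_\nu)}{u-x_\nu}+h(u)+c\|u-x_\nu\|^2 .
\]
Given an integer output size $m>A\kappa$, we set
\begin{equation}\label{eq:par}
\begin{gathered}
\eta=1-\frac{A\kappa}m,\qquad \sigma=\frac{\eta\mu}{4A},\qquad \lambda=\frac L{2m}+\sigma,\qquad T=\Big\lceil8\sqrt{A\kappa/\eta}\,\Big\rceil,\\
\tau=1/T,\qquad n=8T,\qquad \theta=\tau/2,\qquad \beta=4L\tau,\qquad \omega=2L\tau^2 .
\end{gathered}
\end{equation}
Progress is measured by $\Phi(\nu)=F(\nu)+\frac L{2m}\Var(\nu)$. The second term is the cost of the final rounding to $m$ points.

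\begin{algorithm}[ht]
\caption{Accelerated inexact proximal gradient method on mixtures}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_0$, output size $m$, number of stages $J$, parameters \eqref{eq:par}.
\STATE Let $\nu$ be the point mass at $x_0$.
\FOR{$j=1,\dots,J$}
\STATE $z=x_\nu$.
\FOR{$t=1,\dots,3T$}
\STATE $y=(1-\tau)x_\nu+\tau z$ and $q_1=z$. Compute $\nabla g(y)$.
\FOR{$i=1,\dots,n$}
\STATE Obtain $u_i$ from the oracle with input $\big(y,\ \nabla g(y)+\beta(q_i-z),\ \lambda\big)$.
\STATE $q_{i+1}=(1-\theta)q_i+\theta u_i$.
\ENDFOR
\STATE $\nu\leftarrow(1-\tau)\nu+\tau\,\mathrm{Unif}(u_1,\dots,u_n)$ and $z\leftarrow\frac1n\sum_{i=1}^nq_i$.
\ENDFOR
\STATE Record $\nu_j=\nu$, and set $\nu\leftarrow\Compress(\nu_j,T^2,\frac L{2m}+4\omega)$.
\ENDFOR
\RETURN $\Compress(\nu_j,m,0)$ for the $j$ that minimizes $\Phi(\nu_j)$.
\end{algorithmic}
\end{algorithm}

\subsection{A Faster Version for Sparsity}
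Now let $h$ be the indicator of the $k$-sparse vectors, with $N\ge\max\{k,2\}$. Algorithm~\ref{alg:sparse} works in a sequence of shrinking $\ell_1$ balls $K$. In each ball it calls Algorithm~\ref{alg:phase}, whose momentum point is the Steiner point of a level set.

Steiner points are dense, and Assumption~\ref{ass} says nothing about dense points. We therefore round them before they enter a query. Each $z\in K$ is the mean of a measure on the vertices of $K$, with variance at most $D^2$, where $D$ is the radius of $K$. We write $[z;\phi,B]$ for the mean obtained by applying $\Round(\cdot,n,\phi,B)$ to such a measure.

\begin{algorithm}[ht]
\caption{Sparse level method}\label{alg:sparse}
\begin{algorithmic}[1]
\STATE $c=x_0$ and $R=\sqrt{\Delta_0/\mu}$.
\FOR{$j=1,\dots,J$}
\STATE $D=\sqrt{2k}\,R$, \ $K=\{v:\|v-c\|_1\le D\}$, \ $\Gamma=LD^2$.
\STATE Let $x$ be a vertex of $K$ minimizing $\ip{\nabla g(c)}\cdot$.
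\WHILE{$\Gamma>\mu R^2/128$}
\STATE $x\leftarrow\mathrm{Phase}(x,\Gamma)$ and $\Gamma\leftarrow3\Gamma/4$.
\ENDWHILE
\STATE Record $x$. Let $c$ be a nearest $k$-sparse vector to $x$, and set $R\leftarrow R/2$.
\ENDFOR
\RETURN the recorded point with the smallest loss.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathrm{Phase}(x^{\rm in},\Gamma)$}\label{alg:phase}
\begin{algorithmic}[1]
\STATE Let $T\ge4$ be the least integer with $T^3\ge384LW^2/\Gamma$, where $W=10D\sqrt{\ln(2N)\ln T}$.
\STATE $\tau=4/T$, \ $n=\lceil192LD^2/(\Gamma T)\rceil$, \ $\ell=g(x^{\rm in})-\Gamma/2$, \ $x=x^{\rm in}$, \ $K_0=K$, \ $z_0=\St(K_0)$.
\FOR{$t=0,\dots,T-1$}
\STATE $y=(1-\tau)x+\tau[z_t;0,1]$.
\STATE $K_{t+1}=\{v\in K_t:g(y)+\ip{\nabla g(y)}{v-y}\le\ell\}$. If it is empty, return $x^{\rm in}$.
\STATE $z_{t+1}=\St(K_{t+1})$.
\STATE If $\|z_{t+1}-z_t\|\le2W/T$, set $x\leftarrow(1-\tau)x+\tau\big[z_{t+1};\ip{\nabla g(y)}\cdot,\frac32L\tau\big]$.
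\ENDFOR
\RETURN $x$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We state the upper bounds first and the lower bounds second. All proofs are in the Appendix. A \emph{query} returns $g$ and $\nabla g$ at one point.

\subsection{Convergence Rate for General Regularizers}
\begin{theorem}\label{thm:main}
Let $h$ be any proper function with an $(A,\delta)$-oracle for $x^*$, and let $m>A\kappa$ be an integer. Suppose that Assumption~\ref{ass} holds at level $25T^2$, with $T$ as in \eqref{eq:par}. Then Algorithm~\ref{alg:main} makes $J(3T+1)$ queries and $24JT^2$ oracle calls, and returns $v_1,\dots,v_m\in\dom h$ such that
\[
g\Big(\frac1m\sum_{i=1}^mv_i\Big)+\frac1m\sum_{i=1}^mh(v_i)\le f(x^*)+4^{-J}\Delta_0+2\delta .
\]
\end{theorem}
\begin{remark}
For constant $A$ and $m=\lceil2A\kappa\rceil$, the required level is $O(\kappa)$. Accuracy $\varepsilon+2\delta$ takes $O(\sqrt\kappa\log(\Delta_0/\varepsilon))$ gradients and $O(\kappa\log(\Delta_0/\varepsilon))$ proximal calls. The errors need not be summable, and they are not multiplied by any function of $\kappa$.
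\end{remark}

\subsection{Convergence Rate for Sparsity Constraints}
\begin{theorem}\label{thm:cube}
There is an absolute constant $C$ with the following property. Let $h$ be the indicator of the $k$-sparse vectors, and let Assumption~\ref{ass} hold at level $\lceil C\kappa\rceil$. Then a deterministic algorithm finds a $C\kappa k$-sparse $x$ with $g(x)\le g(x^*)+\varepsilon$ using
\[
O\Big(\min\Big\{\sqrt\kappa,\ (\kappa k)^{1/3}\ln^{2/3}(2\kappa N)\Big\}\log\frac{\Delta_0}\varepsilon\Big)
\]
queries, all at $C\kappa k$-sparse points.
\end{theorem}
\begin{remark}
The proof uses only two properties of the centers: $z_t\in K_t$ and $\sum_t\|z_{t+1}-z_t\|\le W$. We may replace $\St(K_t)$ by the average of the maximizers for $O(T^2\log(1/\zeta))$ fresh Gaussian objectives. By the bounded differences inequality, the error is at most $D/T$ with probability $1-\zeta$. These errors add at most $2D$ to the bound of Lemma~\ref{lem:steiner}, which $W$ allows. So the method has a randomized implementation that solves polynomially many linear programs.
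\end{remark}

\subsection{Lower Bounds}
Let $\mathcal G$ be the class of functions that are $\mu$-strongly convex and $L$-smooth on the whole space. They satisfy Assumption~\ref{ass} at every level. The algorithms below may be randomized, may query dense points, and have full knowledge of $h$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$, $k\ge1$ and $N\ge\sqrt\kappa$. For every algorithm that makes at most $c\min\{\sqrt\kappa,(\kappa k)^{1/3}\}$ queries, there are $g\in\mathcal G$ and a $k$-sparse $x^*$ with $g(0)-g(x^*)\le16\mu\|x^*\|^2$ such that, with probability at least $1/2$, the output $x$ satisfies
\[
g(x)>g(x^*)+\mu\|x^*\|^2 .
\]
For $d\times d$ matrices with $d\ge\sqrt\kappa$, the same holds for $c\sqrt\kappa$ queries and a target of rank one.
\end{theorem}
\begin{remark}
Thus the gradient counts of Theorem~\ref{thm:cube} for sparsity and of Theorem~\ref{thm:main} for rank are optimal up to logarithms, even if dense outputs are allowed. For general $h$, the factor $\log(1/\varepsilon)$ is also needed by deterministic methods, as the classical case $h=0$ shows \citep{ny}.
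\end{remark}

\begin{theorem}\label{thm:size}
There is an absolute constant $c>0$ with the following property. Let $0<\eta<1$ and $k\le s\le(1-\eta)^4\kappa k$. Suppose that an algorithm makes at most $Q$ queries and, for every $g\in\mathcal G$ and every nonzero $k$-sparse $x^*$, returns with probability at least $1/2$ an $s$-sparse $x$ with $g(x)<g(x^*)+\frac\eta2\mu\|x^*\|^2$. Then
\[
Q+1\ge\frac12\Big(\frac{c\eta^4N}{\kappa^2k}\Big)^{\eta^2k/(8\kappa)}\qquad\text{whenever } N\ge\frac{\kappa^2k}{c\eta^4}.
\]
For $d\times d$ matrices, with rank in place of sparsity,
\[
Q+1\ge\frac1{4k}\exp\Big(\frac{c\eta d}{k\sqrt\kappa}\Big)\qquad\text{whenever } d\ge\frac{k\kappa^{3/2}}{c\eta^3}.
\]
Both bounds hold even if the algorithm is told $\|x^*\|$.
\end{theorem}
\begin{remark}
For $g\in\mathcal G$ and exact proximal operators, the threshold for the mixture size is therefore exactly $\kappa$. If $m>\kappa$, then $O(\sqrt{\kappa m/(m-\kappa)}\log(\Delta_0/\varepsilon))$ queries suffice for every $h$, in every dimension. If $m<\kappa$, the rank-one constraint requires a number of queries exponential in $d$.
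\end{remark}

\section{Applications}
\subsection{Low-Rank Learning with the Power Method}
We use the following case of \citet[Theorem~1]{musco}. Let $B$ be a $d\times d$ matrix with best rank-$r$ approximation $B_r$. With probability at least $0.99$, $O(\log d)$ steps of the randomized block power method give an orthogonal projector $P$ of rank at most $r$ such that
\begin{equation}\label{eq:power}
\|B-PB\|\le\tfrac32\|B-B_r\|,\qquad \|PB\|^2\ge\tfrac12\|B_r\|^2 .
\end{equation}
These follow from their Frobenius and per-vector guarantees with accuracy $1/2$. Repeating the method and keeping the largest $\|PB\|$ reduces the failure probability geometrically.

\begin{corollary}\label{cor:rank}
There is an absolute constant $C$ with the following property. Suppose that the inequalities of Assumption~\ref{ass} hold on matrices of rank at most $C\kappa k$, and that $x_0$ and $x^*$ have rank at most $k$. Then a matrix $x$ of rank $O(\kappa k)$ with $g(x)\le g(x^*)+\varepsilon$ can be found with $O(\sqrt\kappa\log(\Delta_0/\varepsilon))$ queries and $O(\kappa\log(\Delta_0/\varepsilon))$ projectors satisfying \eqref{eq:power} with $r\le2k$.
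\end{corollary}

The accuracy of each projection is independent of $\varepsilon$ and $\kappa$. Up to logarithms, the whole run uses $O(\kappa k)$ matrix--vector products with gradients and low-rank iterates. This is the order of the output rank that Theorem~\ref{thm:size} forces. The corollary applies, for example, to the logistic link prediction loss of \citet{gu} once a ridge term is added.

\subsection{Non-convex Penalties}
Let $h(x)=\sum_i\pi(|x_i|)$ on $k$-sparse vectors and $h=+\infty$ elsewhere, where $\pi\ge0$ is nondecreasing. This covers the capped-$\ell_1$, SCAD, MCP and $\ell_0$ penalties. Since $h(\frac1m\sum_iv_i)$, computed by the same formula, is at most $\sum_ih(v_i)$, we can apply Theorem~\ref{thm:main} to $g+mh$ with $m=\lceil2\kappa\rceil$ and exact proximal steps. It gives, at the accelerated rate, an $mk$-sparse $x$ with
\[
g(x)+\sum_i\pi(|x_i|)\le g(x^*)+m\,h(x^*)+\varepsilon .
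\]

\section{Conclusion}
Under a restricted condition number, neither non-convexity of the regularizer nor inexactness of its proximal operator prevents acceleration. The cost is a mixture of about $\kappa$ points, and no first-order method that is efficient in queries can avoid it. Up to logarithms, the optimal gradient count is $\sqrt\kappa$ for rank and $\min\{\sqrt\kappa,(\kappa k)^{1/3}\}$ for sparsity. We have not optimized the constants, and we report no experiments. The exact logarithmic factors in the sparse case remain open.

\appendix
\section{Appendix}
\subsection{Proofs of the Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $e_j=\sum_{i\le j}(v_i-x_\nu)$. A minimum over the support is at most the $\nu$-average, so
\[
\phi(v_j)+\frac Bp\|e_j\|^2\le\E_\nu\phi+\frac Bp\big(\|e_{j-1}\|^2+\Var(\nu)\big).
\]
Sum over $j$, divide by $p$, and use $e_p=p(x_{\nu'}-x_\nu)$.
\end{proof}

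\begin{proof}[Proof of Lemma~\ref{lem:steiner}]
Translate the ball to the origin, and let $H_t(G)=\max_{v\in K_t}\ip Gv$. Gaussian integration by parts gives $\St(K_t)=\E[\nabla H_t(G)]=\E[G\,H_t(G)]$. Put $b=2\sqrt{\ln(2N)}$. Since $\E e^{G_1^2/4}=\sqrt2$, Jensen's inequality gives $\E\|G\|_\infty^2\le b^2$.

The differences $d_t=H_t-H_{t+1}$ satisfy $0\le d_t\le2D\|G\|_\infty$. Also $\sum_t\E d_t\le Db$, because $\E H_T\ge0$. Let $a=2\sqrt{\ln T}$, so that $\E(G_1-a)_+^2\le e^{-a^2/2}=T^{-2}$. For every unit vector $e$, Cauchy--Schwarz gives
\[
\ip e{\St(K_t)-\St(K_{t+1})}=\E[\ip eG\,d_t]\le a\,\E d_t+\E[(\ip eG-a)_+d_t]\le a\,\E d_t+\frac{2Db}T .
\]
Hence the total movement is at most $(a+2)Db\le8D\sqrt{\ln(2N)\ln T}$.
\end{proof}

\subsection{Upper Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
A stage starts with at most $T^2$ points and adds $24T^2$ more. Every $x_\nu$, $y$ and $z$ in the stage is a convex combination of these points, and so is every compressed mean. Hence Assumption~\ref{ass} applies to all of them. The counts in the theorem are immediate. From \eqref{eq:par},
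\[
\frac L{2m}\le\frac\mu2,\qquad \frac\mu2-A\lambda=A\sigma\ge\sigma\ge8\omega,\qquad \tau\le\frac18,\qquad \theta n=4,\qquad \beta\theta=\frac{\tau\beta}2=\omega .
\]
Write $f^*=f(x^*)$ and $M(\nu)=\E_\nu\|u-x^*\|^2=\Var(\nu)+\|x_\nu-x^*\|^2$. The potential is
\[
\mathcal E=\Phi(\nu)-f^*+\omega\|z-x^*\|^2+\omega M(\nu).
\]
Consider one iteration $(\nu,z)\to(\nu_+,z_+)$. Let $\avg$ denote the average over $i=1,\dots,n$, and put
\[
\bar u=\avg u_i,\qquad V=\avg\|u_i-\bar u\|^2,\qquad S=\avg\|u_i-x^*\|^2=V+\|\bar u-x^*\|^2 .
\]

\emph{Step 1: the inner loop.} We have
\[
\|q_{i+1}-\bar u\|^2=(1-\theta)\|q_i-\bar u\|^2+\theta\|u_i-\bar u\|^2-\theta(1-\theta)\|u_i-q_i\|^2 .
\]
Summing over $i$, with $q_1=z$ and $\theta n=4$, gives
\[
\avg\|u_i-q_i\|^2\le\frac{V+\frac14\|z-\bar u\|^2}{1-\theta}\le(1+2\theta)V+\frac12\|z-\bar u\|^2 .
\]
Now average the identity
\[
2\ip{q_i-z}{x^*-u_i}=\|z-x^*\|^2-\|q_i-x^*\|^2+\|q_i-u_i\|^2-\|z-u_i\|^2 .
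\]
Since $z_+=\avg q_i$ and $\avg\|z-u_i\|^2=V+\|z-\bar u\|^2$, we obtain
\begin{equation}\label{eq:inner}
2\avg\ip{q_i-z}{x^*-u_i}\le\|z-x^*\|^2-\|z_+-x^*\|^2-\tfrac12\|z-\bar u\|^2+2\theta S .
\end{equation}

\emph{Step 2: contraction.} Let $x=x_\nu$ and $l(v)=g(y)+\ip{\nabla g(y)}{v-y}$. Since $x_{\nu_+}-y=\tau(\bar u-z)$ and $L\tau^2/2=\omega/4$,
\[
g(x_{\nu_+})\le(1-\tau)l(x)+\tau l(\bar u)+\frac\omega4\|z-\bar u\|^2 .
\]
The variance is at most the second moment about $y$, so
\[
\Var(\nu_+)\le(1-\tau)\big(\Var(\nu)+\|x-y\|^2\big)+\tau\avg\|u_i-y\|^2 .
\]
Assumption~\ref{ass} gives $l(x)+\frac L{2m}\|x-y\|^2\le g(x)$. As $\frac L{2m}=\lambda-\sigma$, it follows that
\begin{equation}\label{eq:phi}
\Phi(\nu_+)\le(1-\tau)\Phi(\nu)+\tau\avg\big[l(u_i)+h(u_i)+(\lambda-\sigma)\|u_i-y\|^2\big]+\frac\omega4\|z-\bar u\|^2 .
\end{equation}
By \eqref{eq:oracle} and $l(x^*)\le g(x^*)-\frac\mu2\|x^*-y\|^2$, the bracket is at most
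\[
f^*+\delta+\beta\ip{q_i-z}{x^*-u_i}-\sigma\big(\|x^*-y\|^2+\|u_i-y\|^2\big).
\]
The last term is at most $-\frac\sigma2\|u_i-x^*\|^2\le-4\omega\|u_i-x^*\|^2$. Inserting this and \eqref{eq:inner} into \eqref{eq:phi} gives
\[
\Phi(\nu_+)-f^*+\omega\|z_+-x^*\|^2\le(1-\tau)(\Phi(\nu)-f^*)+\omega\|z-x^*\|^2-\frac\omega4\|z-\bar u\|^2-3\tau\omega S+\tau\delta .
\]
Next we add $\omega M(\nu_+)=(1-\tau)\omega M(\nu)+\tau\omega S$. Because $\|z-x^*\|^2\le2\|z-\bar u\|^2+2S$ and $2\tau\le\frac14$, the result is
\begin{equation}\label{eq:contract}
\mathcal E_+\le(1-\tau)\mathcal E+\tau\delta .
\end{equation}

\emph{Step 3: compression.} Let $\nu'=\Compress(\nu,p,c)$, and write $x=x_\nu$ and $x'=x_{\nu'}$. Lemma~\ref{lem:round} and restricted smoothness give
\begin{equation}\label{eq:compress}
F(\nu')+c\big(\Var(\nu')+\|x'-x\|^2\big)\le F(\nu)+\Big(c+\frac L{2p}\Big)\Var(\nu).
\end{equation}
With $p=m$ and $c=0$, this shows that the output has value at most $\min_j\Phi(\nu_j)$. So we may assume that $\Phi(\nu_j)>f^*$ for every $j$.

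Now take $\nu=\nu_j$, $p=T^2$ and $c=\frac L{2m}+4\omega$, so that $\frac L{2p}=\frac\omega4$. Let $\mathcal E$ be the potential just before compression. The potential at the start of the next stage is
\begin{align*}
\mathcal E'&=F(\nu')-f^*+\Big(\frac L{2m}+\omega\Big)\Var(\nu')+2\omega\|x'-x^*\|^2\\
&\le F(\nu')-f^*+c\big(\Var(\nu')+\|x'-x\|^2\big)+4\omega\|x-x^*\|^2\\
&\le\Phi(\nu_j)-f^*+5\omega M(\nu_j)\ \le\ 5\mathcal E .
\end{align*}

\emph{Step 4: the stages.} The initial potential is at most $\Delta_0$. If a stage starts with potential at most $B\ge0$, then by \eqref{eq:contract} it reaches compression with potential at most $e^{-3}B+\delta$. Since $5e^{-3}<\frac14$, the next stage starts with at most $B/4+5\delta$. By induction, stage $j$ starts with at most $4^{1-j}\Delta_0+7\delta$. Therefore
\[
\Phi(\nu_J)-f^*\le e^{-3}(4^{1-J}\Delta_0+7\delta)+\delta\le4^{-J}\Delta_0+2\delta .\qedhere
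\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Let $h$ be the indicator of rank at most $3k$. By Theorem~\ref{thm:main} with $m=\lceil60\kappa\rceil$, it suffices to build a $(30,0)$-oracle for every $x^*$ of rank at most $k$.

Apply \eqref{eq:power} to $y$ with $r=k$. This gives $c$ of rank at most $k$ with $\|c-y\|\le\frac32\|x^*-y\|$, and hence $\|c-x^*\|\le\frac52\|x^*-y\|$. Apply \eqref{eq:power} to $\xi$ with $r=\min\{2k,d\}$ to get $P$. Return $u=c-P\xi/(4\lambda)$, which has rank at most $3k$.

Put $a=\|P\xi\|$. As $c-x^*$ has rank at most $2k$, we have $\ip\xi{c-x^*}\le\sqrt2\,a\|c-x^*\|$. Hence
\begin{align*}
\ip\xi{u-x^*}+\lambda\|u-y\|^2&\le\sqrt2\,a\|c-x^*\|-\frac{a^2}{8\lambda}+2\lambda\|c-y\|^2\\
&\le4\lambda\|c-x^*\|^2+2\lambda\|c-y\|^2\le30\lambda\|x^*-y\|^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Put $\Lambda=\ln^2(2\kappa N)$. If $(\kappa k\Lambda)^{1/3}>\sqrt\kappa$, use Theorem~\ref{thm:main} with hard thresholding and $m=\lceil2\kappa\rceil$. Otherwise use Algorithm~\ref{alg:sparse}.

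\emph{Step 1: cost and sparsity.} Over the phases of one stage, $\rho=LD^2/\Gamma$ grows geometrically from $1$ to at most $256\kappa k$. A phase has $T=O((\rho\Lambda)^{1/3})$ iterations. So a stage makes $O((\kappa k\Lambda)^{1/3})$ queries.

A stage starts from a $(k+1)$-sparse point. A phase adds at most $nT\le192\rho+T$ coordinates to the support of $x$, and each $y$ has at most $n$ further coordinates. Since $(\kappa k\Lambda)^{1/3}\le\sqrt\kappa$, all these points are $O(\kappa k)$-sparse. Choose $C$ so that they are $(s-k)$-sparse, where $s=\lfloor C\kappa k\rfloor$.

\emph{Step 2: one phase.} We claim that each stage maintains
\begin{equation}\label{eq:invariant}
g(x)\le g(v)+\Gamma\qquad\text{for every $s$-sparse }v\in K .
\end{equation}
Initially, $g(x)\le g(c)+\ip{\nabla g(c)}{v-c}+LD^2/2\le g(v)+\Gamma$.

Suppose that some $K_{t+1}$ is empty during a phase. Then every $s$-sparse $v\in K$ violates a cut, so $g(v)>\ell$ by restricted convexity. Thus $x^{\rm in}$ satisfies \eqref{eq:invariant} with $\Gamma/2$.

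Otherwise, Lemma~\ref{lem:steiner} shows that $x$ is updated in at least $T/2$ iterations. In such an iteration, let $\hat z$ and $w$ be the rounded versions of $z_t$ and $z_{t+1}$. By Lemma~\ref{lem:round},
\[
\|\hat z-z_t\|^2\le\frac{D^2}n,\qquad \ip{\nabla g(y)}{w-z_{t+1}}+\frac{3L\tau}2\|w-z_{t+1}\|^2\le\frac{3L\tau D^2}{2n}.
\]
The new point satisfies $x_+-y=\tau(w-\hat z)$. Assumption~\ref{ass} and $z_{t+1}\in K_{t+1}$ give
\[
g(x_+)\le(1-\tau)g(x)+\tau\ell+\tau\ip{\nabla g(y)}{w-z_{t+1}}+\frac{L\tau^2}2\|w-\hat z\|^2 .
\]
Using $\|w-\hat z\|^2\le3(\|w-z_{t+1}\|^2+\|z_{t+1}-z_t\|^2+\|z_t-\hat z\|^2)$, we get
\[
g(x_+)-\ell\le(1-\tau)(g(x)-\ell)+L\tau^2\Big(\frac{3D^2}n+\frac{6W^2}{T^2}\Big).
\]
So at the end of the phase,
\[
g(x)-\ell\le\frac{e^{-2}\Gamma}2+\frac{12LD^2}{nT}+\frac{24LW^2}{T^3}\le\frac\Gamma8+\frac\Gamma{16}+\frac\Gamma{16}.
\]
The loss has dropped by at least $\Gamma/4$, and \eqref{eq:invariant} holds with $3\Gamma/4$.

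\emph{Step 3: the stages.} Suppose that a stage starts with $\|c-x^*\|\le R$, as the first one does. Then $x^*\in K$, because $x^*-c$ is $2k$-sparse. By \eqref{eq:invariant}, the recorded point satisfies $g(x)\le g(x^*)+\mu R^2/128$.

If $g(x)\le g(x^*)$, the theorem follows. Otherwise let $v=(x+x^*)/2$, which is $s$-sparse and lies in $K$. By \eqref{eq:invariant} and restricted strong convexity at $v$,
\[
g(x)-\frac{\mu R^2}{128}\le g(v)\le g(x)-\frac\mu8\|x-x^*\|^2 .
\]
Hence $\|x-x^*\|\le R/4$, and the next center is within $2\|x-x^*\|\le R/2$ of $x^*$. By induction, the output after $J$ stages has loss at most $g(x^*)+4^{-J}\Delta_0$.
\end{proof}

\subsection{Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the instance.} Fix integers $k\ge1$ and $n\ge20k$, and put
\[
a=\frac kn,\qquad p=10a\le\frac12,\qquad \rho=\frac a{200n},\qquad \mu=\frac1{16n}.
\]
Mark each coordinate of $\R^n$ with probability $p$, and give it an exponential offset $b_i$ with mean $a/100$. All marks and offsets are independent. Define
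\[
\psi(x)=\max\Big\{0,\ \frac{k-\sum_ix_i}n,\ \max_{i\text{ unmarked}}(x_i-b_i)\Big\},\qquad
\psi_\rho(x)=\min_v\ \psi(v)+\frac{\|v-x\|^2}{2\rho},
\]
and let $g=\psi_\rho+\frac\mu2\|\cdot\|^2$.

The function $\psi$ is convex and $1$-Lipschitz. So $\psi_\rho$ is convex, nonnegative and $1/\rho$-smooth, and $\psi-\rho/2\le\psi_\rho\le\psi$. The condition number of $g$ is at most $1+3200n^3/k$.

By Chebyshev's inequality, at least $k$ coordinates are marked, except with probability $1/8$. In that case let $x^*$ be the indicator vector of $k$ of them. Then $\|x^*\|^2=k$, $g(x^*)=\mu k/2$ and $g(0)\le a=16\mu k$.

\emph{Step 2: what a query reveals.} Say that a query $x$ \emph{exposes} coordinate $i$, marked or not, if $x_i-b_i\ge\psi(x)-2\rho$. We tell the algorithm the mark and offset of every exposed coordinate.

These data determine $\psi$ on the closed ball of radius $\rho$ about $x$, since the other affine pieces are inactive there. The minimizer that defines $\psi_\rho(x)$ lies in this ball. So the data determine the answer to the query.

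Condition on the algorithm's seed and on all data revealed so far. For a coordinate that has never been exposed, this imposes only a known lower bound on $b_i$. Hence the marks and offsets of such coordinates are still independent. The marks have probability $p$, and the offsets are shifted exponentials with density at most $100/a$.

Let $x$ be the next query. For an unexposed $i$, put $X_i=x_i-b_i$. Let $Y_i$ be the maximum of $X_j$ over unexposed, unmarked $j\ne i$, or $-\infty$ if there is none. Coordinate $i$ can become exposed only if $X_i\ge Y_i-2\rho$, and
\[
\Pr(X_i\ge Y_i-2\rho)\le\Pr(X_i>Y_i)+2\rho\cdot\frac{100}a=\Pr(X_i>Y_i)+\frac1n .
\]
The pair $(X_i,Y_i)$ is independent of the mark of $i$, and at most one unmarked $i$ has $X_i>Y_i$. So $\sum_i\Pr(X_i>Y_i)\le1/(1-p)\le2$. Each query therefore exposes at most $3p$ new marked coordinates in expectation.

\emph{Step 3: what success requires.} Count the output $x$ as a final query, and let $Q$ be the total number of queries. If $g(x)\le g(x^*)+\mu k$, then
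\[
\|x\|^2\le3k,\qquad \psi(x)\le\frac{3a}{32}+\frac\rho2\le\frac a8 .
\]
In particular, $\sum_ix_i\ge7k/8$. Every coordinate that is unmarked or unexposed has $x_i\le b_i+a/8$. By Markov's inequality, $\sum_ib_i\le k/8$ except with probability $0.08$.

On this event, the exposed marked coordinates of $x$ sum to at least $5k/8$. By Cauchy--Schwarz there are at least $25k/192>k/8$ of them. This has probability at most $3pQ/(k/8)=240Q/n$, which is at most $1/4$ if $Q\le n/960$. Since $\frac18+0.08+\frac14<\frac12$, averaging gives a fixed instance on which the algorithm fails with probability at least $1/2$.

\emph{Step 4: parameters.} Let $c_1>0$ be a small absolute constant. For large $\kappa$, use the construction with
\[
k'=\min\{k,\lfloor c_1\sqrt\kappa\rfloor\},\qquad n=\big\lfloor((\kappa-1)k'/3200)^{1/3}\big\rfloor .
\]
Then $20k'\le n\le\sqrt\kappa$ and $n=\Theta(\min\{\sqrt\kappa,(\kappa k)^{1/3}\})$. Add $\frac\mu2x_i^2$ for each extra coordinate, and scale $g$ to the prescribed $\mu$. For matrices, take $k'=\lfloor c_1\sqrt\kappa\rfloor$ and place the $n$ coordinates in the first column. Then $x^*$ has rank one.
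\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{Step 1: the instance.} Scale so that $\mu=1$, and put $L_0=(1-\eta)\kappa\ge1$. Choose $k$ disjoint blocks of $M$ indices, with $M=\lfloor N/k\rfloor$ for vectors and $M=\lfloor d/k\rfloor$ for matrices.
\begin{itemize}
\item For vectors, let $b$ be the all-ones vector and $v=k^{-1/2}\sum_je_{i_j}$, where $i_j$ is uniform in block $j$.
\item For matrices, let $b=I$ and $v=k^{-1/2}\sum_jw_jw_j^\top$, where $w_j$ is a uniform unit vector supported on block $j$.
\end{itemize}
The choices are independent. In both cases $\|v\|=1$ and $\ip bv=\sqrt k$. Put
\[
\rho=\frac{\sqrt k}\eta,\qquad \theta=\frac{\eta\sqrt k}{L_0},\qquad z=(\rho+\theta)v,\qquad \chi(r)=\min\Big\{\frac{\eta r}{1-\eta},\,(\rho-r)_+\Big\},
\]
and define
\[
g_0(x)=\frac{L_0}2\|x\|^2-\ip bx,\qquad g(x)=g_0(x)-(L_0-1)\int_{\|x-z\|}^\infty\chi(r)\,dr .
\]
The gradient of $g$ is Lipschitz. Almost everywhere, the Hessian has eigenvalues $L_0+(L_0-1)\chi'(r)$ and $L_0+(L_0-1)\chi(r)/r$, where $r=\|x-z\|$. Both lie in $[1,L_0/(1-\eta)]=[1,\kappa]$, so $g\in\mathcal G$. Outside the open ball $\mathcal B$ of radius $\rho$ about $z$, the values and gradients of $g$ and $g_0$ agree.

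\emph{Step 2: a successful output lies in $\mathcal B$.} For $0\le t\le\sqrt k$ we have $\|tv-z\|\ge(1-\eta)\rho$. Using $(t-\theta)_+^2\ge t^2-2\theta t$, we get
\[
g(tv)=\frac{L_0}2t^2-\sqrt k\,t-\frac{L_0-1}2(t-\theta)_+^2\le\frac{t^2}2-(1-\eta)\sqrt k\,t .
\]
Thus $x^*=(1-\eta)\sqrt k\,v$ has $g(x^*)\le-(1-\eta)^2k/2$. If $x\notin\mathcal B$ has sparsity or rank at most $s$, then $\ip bx\le\sqrt s\,\|x\|$, and so
\[
g(x)\ge-\frac s{2L_0}\ge-\frac{(1-\eta)^3k}2\ge g(x^*)+\frac\eta2\|x^*\|^2 .
\]

\emph{Step 3: a fixed point rarely lies in $\mathcal B$.} If $x\in\mathcal B$, then $x\ne0$ and
\[
2(\rho+\theta)\ip xv>\|x\|^2+(\rho+\theta)^2-\rho^2\ge2\|x\|\sqrt{\theta(\rho+\theta)} .
\]
Since $\eta^2/\kappa\le\theta/\rho\le1$, this implies $\ip xv>\alpha\|x\|$ with $\alpha=\eta/\sqrt{2\kappa}$. Let $\pi_0$ be the supremum, over fixed unit $x$, of the probability of this event.

For vectors, at most $4k/\alpha^2$ entries of $x$ exceed $\alpha/(2\sqrt k)$. The other entries contribute at most $\alpha/2$ to $\ip xv$. If $v$ meets $H$ of the large entries, these contribute at most $\sqrt{H/k}$. So we need $H\ge q:=\lceil\alpha^2k/4\rceil$. Independence across blocks gives
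\[
\pi_0\le\frac1{q!}\Big(\frac{4k}{\alpha^2M}\Big)^q\le\Big(\frac{16e}{\alpha^4M}\Big)^q .
\]

For matrices, let $X_j$ be the $j$-th diagonal block of $x$. Since $\sum_j\|X_j\|\le\sqrt k$, some $j$ must have $w_j^\top X_jw_j>\alpha\|X_j\|$. The symmetric part of $X_j/\|X_j\|$ has at most $4/\alpha^2$ eigenvalues above $\alpha/2$. The projection of $w_j$ on their eigenspace must then have squared norm above $\alpha/2$. If $M\ge32/\alpha^3$, the expected norm of this projection is at most $\frac12\sqrt{\alpha/2}$. Concentration on the sphere gives $\pi_0\le2k\exp(-c'\alpha M)$ for an absolute $c'>0$.

\emph{Step 4: conclusion.} Run the algorithm on $g_0$. Its queries and output are independent of $v$. With probability at least $1-(Q+1)\pi_0$, none of them lies in $\mathcal B$. In that case the run on $g$ is identical, and it fails by Step~2. Hence $(Q+1)\pi_0\ge1/2$, which gives both bounds.
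\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu et~al.(2017)]{allenzhu} Z.~Allen-Zhu, E.~Hazan, W.~Hu and Y.~Li. Linear convergence of a Frank--Wolfe type algorithm over trace-norm balls. \emph{NeurIPS}, 2017.
\bibitem[Axiotis and Sviridenko(2022)]{as22} K.~Axiotis and M.~Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. \emph{ICML}, 2022.
\bibitem[Bubeck et~al.(2020)]{bubeck} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li and M.~Sellke. Chasing nested convex bodies nearly optimally. \emph{SODA}, 2020.
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem[Garber and Kaplan(2019)]{garber} D.~Garber and A.~Kaplan. Fast stochastic algorithms for low-rank and nonsmooth matrix problems. \emph{AISTATS}, 2019.
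\bibitem[Gu et~al.(2018)]{gu} B.~Gu, D.~Wang, Z.~Huo and H.~Huang. Inexact proximal gradient methods for non-convex and non-smooth optimization. \emph{AAAI}, 2018. arXiv:1612.06003.
\bibitem[Guzm\'an(2015)]{guzman} C.~Guzm\'an. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. \emph{COLT}, 2015.
\bibitem[Guzm\'an and Nemirovski(2015)]{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem[Hegde et~al.(2015)]{hegde} C.~Hegde, P.~Indyk and L.~Schmidt. Approximation algorithms for model-based compressive sensing. \emph{IEEE Trans. Inf. Theory}, 61, 2015.
\bibitem[Jain et~al.(2014)]{jtk} P.~Jain, A.~Tewari and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}, 2014.
\bibitem[Khanna and Kyrillidis(2018)]{khanna} R.~Khanna and A.~Kyrillidis. IHT dies hard: provable accelerated iterative hard thresholding. \emph{AISTATS}, 2018.
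\bibitem[Lan(2015)]{lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149, 2015.
\bibitem[Lan and Zhou(2016)]{lanzhou} G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem[Li and Lin(2015)]{lilin} H.~Li and Z.~Lin. Accelerated proximal gradient methods for nonconvex programming. \emph{NeurIPS}, 2015.
\bibitem[Lin et~al.(2026)]{lmw} H.~Lin, V.~Mirrokni and D.~P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem[Lin and Xiao(2015)]{linxiao} Q.~Lin and L.~Xiao. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. \emph{Comput. Optim. Appl.}, 60, 2015.
\bibitem[Liu and Barber(2020)]{liubarber} H.~Liu and R.~F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Inf. Inference}, 9, 2020.
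\bibitem[Musco and Musco(2015)]{musco} C.~Musco and C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. \emph{NeurIPS}, 2015.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Ou and Paudice(2027)]{ou} W.~Ou and A.~Paudice. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.
\bibitem[Pisier(1981)]{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem[Schmidt et~al.(2011)]{schmidt} M.~Schmidt, N.~Le~Roux and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. \emph{NeurIPS}, 2011.
\bibitem[Shalev-Shwartz et~al.(2010)]{ssz} S.~Shalev-Shwartz, N.~Srebro and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.}, 20, 2010.
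\bibitem[Zhou et~al.(2018)]{zhou} P.~Zhou, X.-T. Yuan and J.~Feng. Efficient stochastic gradient hard thresholding. \emph{NeurIPS}, 2018.
\end{thebibliography}
\end{document}
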